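# When is randomization optimal for experiments with few blocks and correlated errors?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Field experiments often compare many treatments in a few complete blocks with correlated errors. Neighbour balanced designs do not exist at these sizes, so designs are found by computer search. We develop an optimality theory for a fixed number $b$ of blocks and a growing number of treatments. For every stationary error process with a continuous positive spectral density, we give necessary and sufficient conditions for ordinary randomization to be asymptotically D-optimal or A-optimal under generalized least squares. Randomization is optimal for positively correlated AR(1) errors. It is never optimal for the positively correlated AR(1) × AR(1) or nearest neighbour processes. Its worst D-efficiency over all processes is exactly $(1-1/b)^{b-1}$, while its A-efficiency can be arbitrarily small. For two linear blocks with positive nearest neighbour correlation up to 0.2, an explicit design of period five is shown to be asymptotically D-optimal.

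## 1 Introduction

Suppose $t$ treatments are compared in $b\ge2$ complete blocks under the model
$$
y_j=X_j\mu+\beta_j1_t+\epsilon_j,\qquad j=1,\dots,b. \tag{1}
$$
Here $\mu$ contains the treatment means, the block effects $\beta_j$ sum to zero, and the permutation matrix $X_j$ assigns treatments to the plots of block $j$. Errors are correlated within blocks and independent between blocks. A design is a choice of $\xi=(X_1,\dots,X_b)$. The experimenter can draw the $X_j$ at random or try to fit them to the correlation structure.

Designs for correlated errors go back at least to Williams (1952). Optimality results for block designs include Kiefer and Wynn (1981), Azzalini and Giovagnoli (1987), Kunert (1987), and Martin and Eccleston (1991). These rest on neighbour balance, which for complete linear blocks needs $b\ge t/2$. A variety trial may instead have two or three replicates of several hundred treatments.

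Mann, Edwards and Zhou (2016) formulated a minimax criterion for model (1) and computed designs, mostly with $b=2$. For AR(1) errors they proved that repeating one allocation in both blocks is not D-optimal under generalized least squares. In their examples they observed that neighbours in one block are separated in the other. When $t$ is large, however, randomization already separates almost all neighbours. This raises three questions. When can a search do better than randomization? How much better can it do? What do the better designs look like?

We answer the first question by an exact criterion (Theorem 3) and the second by a sharp bound (Theorem 4). For the third, we identify the interchanges that improve a randomized design (Theorem 2) and find an asymptotic optimum for the error process in Example 1 of Mann et al. (Theorem 6).

Several of our tools are known. Paterson (1983) related the efficiency of block designs to counts of circuits, and McKay (1983) showed that regular graphs with few short cycles have asymptotically the most spanning trees. Such walk counting suffices when all partial correlations are nonnegative, but not when walks have weights of both signs. Theorem 1 adapts the asymptotic freeness of random permutations (Nica, 1993) and the Green function of a free product (Woess, 1986). Identity (12) is an Ihara–Bass formula of the kind given by Watanabe and Fukumizu (2011); see also Johnson, Chernyak and Chertkov (2009). To our knowledge, the exact criterion, the sharp efficiency bound and the periodic optimum are new.

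Section 2 describes the model and criteria. Section 3 contains the general theory, and Section 4 applies it to common error processes. Section 5 concludes, and the proofs are collected in the Appendix.

## 2 Error processes and design criteria

### 2.1 Error processes

Each block is an $m\times n$ array with $t=mn$. We let $m\to\infty$ in one of three layouts: $n=1$, $n=2$, or $n\to\infty$. Lags between plots then belong to $G=\mathbb Z$, $\mathbb Z\times\mathbb Z_2$ or $\mathbb Z^2$, respectively. The symbol $\int$ denotes the average over frequencies $\omega$. When $n=2$, the second frequency takes the values $0$ and $\pi$.

For a continuous real even function $\varphi$, let $\hat\varphi(x)=\int\varphi(\omega)e^{-ix\cdot\omega}$. Let $T(\varphi)$ be the $t\times t$ matrix with entry $\hat\varphi(x-y)$ for plots $x,y$. The working correlation matrix of each block is $V=T(f)$. Throughout, the spectral density $f$ is continuous, strictly positive and not constant, and
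$$q=1/f .$$

### 2.2 Design criteria

Let $\sigma^2M(\xi)^{-1}$ be the covariance matrix of the generalized least squares estimator of $\mu$ when $\mathrm{Cov}(\epsilon_j)=\sigma^2V$. Define
$$
D(\xi)=\det(M)^{-1/t},\qquad A(\xi)=t^{-1}\operatorname{tr}M^{-1},
$$
and let $D_t^*$ and $A_t^*$ be their minima over all designs. By eigenvalue interlacing, restricting attention to treatment contrasts changes these criteria by $O(1/t)$.

Suppose we only know that $\mathrm{Cov}(\epsilon_j)\le(1+\alpha)\sigma^2V$. The largest covariance matrix of the same estimator is then $(1+\alpha)\sigma^2M^{-1}$ (Mann et al., 2016, Theorem 1). Our results therefore also describe the minimax designs for this neighbourhood, for every $\alpha\ge0$.

### 2.3 A circular approximation

Write $P\approx P'$ for sequences of matrices with bounded operator norms and $\|P-P'\|_F^2=o(t)$. Let $C(\varphi)$ be the circulant matrix on $\mathbb Z_m\times\mathbb Z_n$ with eigenvalues $\varphi(2\pi k/m,2\pi l/n)$. Then $T(\varphi)\approx C(\varphi)$. For trigonometric polynomials only $o(t)$ entries differ, and the general case follows by uniform approximation. Hence $T(\varphi)^{-1}\approx C(1/\varphi)$ when $\varphi>0$.

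The matrix $M$ equals $\sum_jX_j^\top V^{-1}X_j$ minus a positive semidefinite matrix of rank at most $b-1$. Comparison with ordinary least squares gives $M\ge b(\min q)I$. Therefore
$$
M\approx H=\sum_{j=1}^bQ_j,\qquad Q_j=X_j^\top C(q)X_j,
$$
and both matrices have their eigenvalues in $[b\min q,\,b\max q]$. Uniformly over designs,
$$
-\log D(\xi)=t^{-1}\log\det H+o(1),\qquad A(\xi)=t^{-1}\operatorname{tr}H^{-1}+o(1). \tag{2}
$$

## 3 Optimality of randomization

### 3.1 The value of a randomized design

A *letter* is a pair $(j,x)$ of a block and a nonzero lag. It sends a treatment $v$ to the treatment at lag $x$ from $v$ in block $j$, with positions taken modulo $(m,n)$. A *word* is a finite string of letters in which consecutive letters have different blocks. We write $vw$ for the treatment reached from $v$ by following the word $w$. A word is *cyclic* if its first and last letters have different blocks.

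A sequence of designs is *tree-like* if, for every nonempty word $w$, only $o(t)$ treatments satisfy $vw=v$. Repeated neighbours are the simplest solutions of this equation, with $w=(1,x)(2,-x)$.

For $u>0$ define
$$
g(u)=\int\frac1{q+u},\qquad r_u(x)=\frac1{g(u)}\int\frac{e^{-ix\cdot\omega}}{q+u}.
$$
Thus $r_u$ is the correlation function of an auxiliary process with spectral density proportional to $f/(1+uf)$. Since $ug(u)$ increases from 0 to 1, there is a unique $s>0$ with
$$
s\,g(s)=1-1/b. \tag{3}
$$
For a word $w$ with lags $x_1,\dots,x_k$, put $r_u(w)=r_u(x_1)\cdots r_u(x_k)$. We abbreviate $g=g(s)$, $r=r_s$ and $\dot r=\partial r_u/\partial u|_{u=s}$.

**Theorem 1.** *For every tree-like sequence of designs,*
$$
A(\xi)\to A_0=g,\qquad D(\xi)\to D_0=g^{1-b}\exp\Big\{-b\int\log(q+s)\Big\}.
$$
*If $X_1,\dots,X_b$ are independent uniform random permutation matrices, then the tree-like property and both limits hold in probability.*

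We call randomization *asymptotically D-optimal* if $D_t^*\to D_0$, and *asymptotically A-optimal* if $A_t^*\to A_0$.

### 3.2 The effect of an interchange

Search algorithms move by interchanging two treatments within a block. The auxiliary process gives the value of such a move.

**Theorem 2.** *Take a tree-like sequence, a cyclic word $w$ and a uniformly chosen treatment $v$. Interchange $v$ and $vw$ in the block of the first letter of $w$. The resulting changes in $\log\det H$ and $\operatorname{tr}H^{-1}$ converge in probability to*
$$
2\log\{1-r(w)\}\qquad\text{and}\qquad-\frac{2\dot r(w)}{\kappa\{1-r(w)\}},
$$
*where $\kappa=b+(b-1)g'(s)/g^2>0$.*

*If some cyclic word has $r(w)<0$, then $\limsup D_t^*<D_0$. If some cyclic word has $\dot r(w)>0$, then $\limsup A_t^*<A_0$.*

The proof is constructive: greedy interchanges from a randomized design gain a percentage that does not vanish as $t$ grows.

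### 3.3 The optimality criterion

Our main result says that these local moves are the only obstruction to global optimality.

**Theorem 3.** *Let $\varepsilon=1$ if $b\ge3$, and allow $\varepsilon=\pm1$ if $b=2$.*

*(i) Randomization is asymptotically D-optimal if and only if, for an allowed $\varepsilon$,*
$$\varepsilon r(x)\ge0\quad\text{for all }x\ne0. \tag{4}$$

*(ii) Randomization is asymptotically A-optimal if and only if, for an allowed $\varepsilon$,*
$$\varepsilon r(x)\ge0\quad\text{and}\quad\varepsilon\dot r(x)\le0\quad\text{for all }x\ne0. \tag{5}$$

*(iii) If all the inequalities in (4) are strict, then $D(\xi)/D_t^*\to1$ if and only if the sequence of designs is tree-like.*

In particular, A-optimality of randomization implies its D-optimality. The signs that matter are those of the auxiliary correlations. Positive correlation of the errors themselves is neither necessary nor sufficient for (4), as Section 4 shows.

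### 3.4 The largest possible loss

**Theorem 4.** *For each $b\ge2$ and each layout,*
$$
\inf_f\ \liminf_{t\to\infty}\frac{D_t^*}{D_0}=\Big(1-\frac1b\Big)^{b-1},
\qquad
\inf_f\ \limsup_{t\to\infty}\frac{A_t^*}{A_0}=0 .
$$

So randomization has asymptotic D-efficiency at least $1/2$ with two blocks, $4/9$ with three, and $1/e$ with any number. No such guarantee exists for the average variance.

## 4 Construction of robust designs

### 4.1 Common error processes

The doubly geometric (DG) process, or AR(1) × AR(1), has correlation $\lambda_1^{|k|}\lambda_2^{|l|}$ at lag $(k,l)$. It is a standard model for field trials (Gilmour, Cullis and Verbyla, 1997). The nearest neighbour (NN) process has correlation $\rho$ between adjacent plots and zero at larger lags.

**Theorem 5.**

*(i) Suppose all partial correlations are nonnegative, that is, $q=c-\sum_{x\ne0}k(x)e^{ix\cdot\omega}$ with $k\ge0$ and $\sum k(x)<c$. Then randomization is asymptotically A- and D-optimal for every $b$.*

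*(ii) For the DG process with $0<\lambda_1,\lambda_2<1$, and $n=2$ or $n\to\infty$, randomization is neither asymptotically A-optimal nor asymptotically D-optimal for any $b$.*

*(iii) The conclusion of (ii) holds in every layout if the correlations are nonnegative, have finite range, and are not all zero between different rows. This includes the NN process with $\rho>0$.*

*(iv) For the NN process with $n=1$ and $-1/2<\rho<0$, randomization is asymptotically D-optimal if and only if $b=2$. It is never asymptotically A-optimal.*

Being tree-like does not depend on $f$. Hence one sequence of designs is asymptotically optimal for every process in (i), and it can be chosen without knowing the process.

### 4.2 A periodic optimal design

When (4) fails, an optimal design can be highly ordered. For $b=2$ and $n=1$, let $\xi_5$ be the design

| Block | Order of treatments |
|---|---|
| 1 | 1, 2, 3, 4, 5, 6, 7, 8, 9, 10, 11, … |
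| 2 | 1, 3, 5, 2, 4, 6, 8, 10, 7, 9, 11, … |

The pattern repeats in groups of five. Any remaining treatments are placed at the end.

**Theorem 6.** *Let $b=2$ and $n=1$. For the NN process with $0<\rho\le0.2$,*
$$
\lim D_t^*=\lim D(\xi_5)=\frac{(1+\sqrt{1-4\rho^2})^2}{4\rho}
\left\{\frac{(a-1)^2\big(p+\sqrt{p^2-64}\big)}2\right\}^{-1/5},
$$
*where $a=2/\rho$ and $p=a^3+2a^2-7a-4$. For AR(1) errors with parameter $-0.2\le\lambda<0$, both $D(\xi_5)/D_t^*$ and $A(\xi_5)/A_t^*$ tend to 1.*

### 4.3 Applications

**Example 1.** AR(1) errors with $0<\lambda<1$ fall under Theorem 5(i). With $c=(1+\lambda^2)/(1-\lambda^2)$ we have $g(u)=(1+2cu+u^2)^{-1/2}$, and so
$$
\lim A_t^*=\sqrt{1+(1-1/b)^2(c^2-1)}-(1-1/b)c .
$$
For $b=2$ and $\lambda=0.5$ this is 0.3685. The usual bound $A\ge t/\operatorname{tr}M$ tends to $1/(bc)=0.3$. It would rate an optimal design as only 81% efficient.

**Example 2.** Take $b=n=2$ and the NN process. As $\rho\to0$ we have $s\to1$, and expanding $1/(q+s)$ gives $r(1,0)\sim\rho/2$ and $r(1,1)\sim-\rho^2/2$. By Theorem 2, it pays to make neighbours in one block *diagonal* neighbours in the other. In the design for $t=14$ found by annealing in Mann et al. (2016, Figure 5), 11 of the 12 vertically adjacent pairs in block 2 are diagonal neighbours in block 1.

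**Example 3.** Take $b=n=2$ and the DG process with $\lambda_1=\lambda_2=\lambda\to0$. Now $r(1,0)\sim\lambda/2$, $r(1,1)=o(\lambda^2)$ and $r(2,1)\sim-\lambda^3/8$. It pays to place neighbours in one block a *knight's move* apart in the other. This happens for 6 of the 10 vertically adjacent pairs in block 2 of their Figure 4(b).

## 5 Conclusion

With few blocks and many treatments, the value of a design search can be decided in advance by solving (3) and inspecting the auxiliary correlations. If (4) or (5) holds, no design improves on randomization to first order under the corresponding criterion. Otherwise simple interchanges give a lasting gain. The gain can be small, as in Theorem 6, where it is about 0.2% at $\rho=0.2$. It can also approach the limits in Theorem 4.

We have not determined the optimal value for the DG process in two dimensions, or whether $\xi_5$ remains optimal for $0.2<\rho<0.5$. The additive covariance neighbourhood of Mann et al. (2016) is also not covered.

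## Appendix: Proofs

Define
$$
z(u)=bu-\frac{b-1}{g(u)},\qquad \Psi(u)=(b-1)\log g(u)+b\int\log(q+u).
$$
Then $z(s)=0$, $z'(s)=\kappa$, $\Psi(s)=-\log D_0$ and
$$\Psi'(u)=g(u)z'(u). \tag{6}$$
For $u\ge s$ we have $-g'(u)<g(u)/u$ and $ug(u)\ge1-1/b$, so $z'(u)>0$.

We shall use the following *shift*. Replacing $q$ by $q+z(u)/b$, where $u\ge s$, replaces $H,s,g,r$ by $H+z(u)I$, $u-z(u)/b$, $g(u)$, $r_u$.

### Proof of Theorem 1

*Randomization.* Fix a word $w$ of length $k$, and take $t$ so large that its lags are nonzero modulo $(m,n)$. Follow $w$ from $v$, revealing positions only when they are needed. As long as each treatment reached is new, its position in the next block is uniform among the unrevealed plots. The next step then meets a revealed plot or an earlier treatment with probability $O(k/t)$.

Hence $\Pr(vw=v)=O(k^2/t)$, which gives the tree-like property in probability. There are countably many words, so tree-like sequences exist. By passing to almost surely convergent subsequences, it suffices to treat a deterministic tree-like sequence.

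*The limiting operator.* The words form the free product $\Gamma$ of $b$ copies $G_1,\dots,G_b$ of $G$. Its identity is the empty word $e$, and $r(e)=1$. On $\ell^2(\Gamma)$, let $\mathcal Q_j$ have entries $\mathcal Q_j(w,wx)=\hat q(x)$ for $x\in G_j$, and zero otherwise. Its spectrum lies in $[\min q,\max q]$. Put $\mathcal H=\sum\mathcal Q_j$.

Let $P$ be a fixed polynomial in $Q_1,\dots,Q_b,H^{-1}$, and let $\mathcal P$ be the corresponding operator. For fixed words $w,w'$,
$$
t^{-1}\sum_v|P(vw,vw')-\mathcal P(w,w')|\to0. \tag{7}
$$
For a finite linear combination of the permutation matrices of words, this follows directly from the tree-like property. To reduce to that case, approximate $q$ by a trigonometric polynomial and the inverse by a polynomial. The errors are small in operator norm, uniformly in $t$ and also on $\ell^2(\Gamma)$.

*Its inverse.* By (3), the function
$$\psi=\frac1{g\,(q+s)}-1$$
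satisfies
$$-1<\psi<\frac1{b-1},\qquad \int\psi=0 . \tag{8}$$
Integrating $(1+\psi)\{1/(b-1)-\psi\}>0$ gives $\sum_{x\ne0}r(x)^2=\int\psi^2<1/(b-1)$. Words of length $k$ have $b(b-1)^{k-1}$ possible block sequences. Thus $r\in\ell^2(\Gamma)$, and $|r(w)|<1$ for $w\ne e$.

On $G$, the convolution of $gr$ with the Fourier coefficients of $q+s$ is the unit mass at zero. Applying this on each coset of $G_j$ gives
$$
g\,\{(\mathcal Q_j+s)r\}(w)=r(w)\,\mathbf 1\{w\text{ does not end in block }j\}. \tag{9}
$$
Sum over $j$ and use $bsg=b-1$. The result is $g\mathcal Hr=\delta_e$. So $\mathcal H^{-1}(w,w')=g\,r(w^{-1}w')$, and (2) and (7) give $A(\xi)\to g$.

*The determinant.* By the shift, $t^{-1}\operatorname{tr}\{H+z(u)I\}^{-1}\to g(u)$ for all $u\ge s$. Bounded convergence and (6) give
$$
t^{-1}\log\det\{H+z(u)I\}-t^{-1}\log\det H\to\Psi(u)-\Psi(s).
$$
As $u\to\infty$ we have $z(u)=u+O(1)$. Both $\Psi(u)$ and the first term on the left are then $\log u+o(1)$, uniformly in $t$. Hence $t^{-1}\log\det H\to\Psi(s)$. ∎

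### Proof of Theorem 2

Suppose $w$ begins in block 1. Apart from $o(t)$ choices of $v$, we have $vw\neq v$. Put $d=\delta_v-\delta_{vw}$ and $N=Q_1+sI$. The interchange adds $(I-dd^\top)N(I-dd^\top)-N$ to $H$. This matrix has rank at most two, and the matrix determinant lemma shows that $\det H$ is multiplied by
$$
\Delta=(1-d^\top NH^{-1}d)^2+(d^\top H^{-1}d)\;d^\top(N-NH^{-1}N)d. \tag{10}
$$
Since $d^\top d=2$, this expression is unchanged if a multiple of $I$ is added to $N$.

By (7), $\Delta$ converges in probability to the same expression on $\ell^2(\Gamma)$, with $d=\delta_e-\delta_w$ and $\mathcal N=\mathcal Q_1+s$. By (9),
$$
(\mathcal N\mathcal H^{-1})(w_1,w_2)=r(w_1^{-1}w_2)\,\mathbf 1\{w_1^{-1}w_2\text{ does not begin in block }1\}. \tag{11}
$$
The word $w$ begins in block 1 and $w^{-1}$ does not. Thus $d^\top\mathcal N\mathcal H^{-1}d=2-r(w)$.

Also, row $e$ of (11) equals $\delta_e$ on $G_1$ and vanishes on $wG_1$. So $\mathcal N\mathcal H^{-1}\mathcal N$ and $\mathcal N$ agree at $(e,e)$ and $(e,w)$. By symmetry and translation invariance they agree at $(w,e)$ and $(w,w)$. The second term of (10) therefore tends to zero, and $\Delta\to\{1-r(w)\}^2$.

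Let $\Delta(z)$ be (10) with $H+zI$ in place of $H$. The change in $\operatorname{tr}H^{-1}$ is $\Delta'(0)/\Delta(0)$. By (7), it converges in probability to its counterpart on $\ell^2(\Gamma)$. There the shift gives $\Delta(z(u))=\{1-r_u(w)\}^2$, and differentiation gives the second limit.

Now suppose $r(w)<0$, and put $\gamma=\log\{1-r(w)\}>0$. Starting from a tree-like sequence, make interchanges that raise $\log\det H$ by at least $\gamma$ until none remains. Let $k_t$ be the number made.

Suppose $k_t=o(t)$ along a subsequence. One interchange alters the action of a fixed word on only a bounded number of treatments. The final designs would therefore be tree-like along this subsequence. They would admit an interchange with gain close to $2\gamma$, a contradiction.

Hence $\liminf k_t/t>0$, and (2) gives $\limsup D_t^*<D_0$. When $\dot r(w)>0$, apply the same argument to $-\operatorname{tr}H^{-1}$. ∎

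### Proof of Theorem 3

*Necessity of (4).* By Theorem 2, D-optimality requires $r(w)\ge0$ for all cyclic words. Words of length two show that the nonzero values $r(x)$, $x\ne0$, have a common sign. If $b\ge3$, the word $(1,x)(2,x)(3,x)$ shows that this sign is positive.

*Necessity of (5).* A-optimality requires $\dot r(w)\le0$ for all cyclic words. In particular,
$$
\dot r(x)r(y)+r(x)\dot r(y)\le0\qquad(x,y\ne0), \tag{$*$}
$$
and so $r(x)\dot r(x)\le0$. By Parseval's identity, $\sum_xr_u(x)^2=g(u)^{-2}\int(q+u)^{-2}$. Its derivative is strictly negative, by the Cauchy–Schwarz inequality and because $q$ is not constant. Since $u\mapsto r_u$ is differentiable in $\ell^2(G)$, some $y\neq0$ has $r(y)\dot r(y)<0$.

Let $\varepsilon$ be the sign of $r(y)$. If $\varepsilon r(x)<0$, then $\varepsilon\dot r(x)\ge0$ and $(*)$ fails. Hence $\varepsilon r(x)\ge0$. The inequality $\varepsilon\dot r(x)\le0$ follows from $r(x)\dot r(x)\le0$ when $r(x)\ne0$, and from $(*)$ when $r(x)=0$. If $b\ge3$, the word $(1,y)(2,y)(3,y)$ gives $\dot r(y)\le0$, so $\varepsilon=1$.

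*A determinant identity.* Let $F=F(u)$ be the $t\times t$ matrix with zero diagonal and entry $r_u(x-y)$ for distinct plots $x,y$. Thus $g(u)(I+F)=T(h)$, where $h=1/(q+u)$. Put $F_j=X_j^\top FX_j$ and
$$
H_u=\frac1{g(u)}\Big\{\sum_j(I+F_j)^{-1}-(b-1)I\Big\}.
$$
By Section 2.3, $T(h)^{-1}\approx C(q)+uI$, and its derivative in $u$ is $T(h)^{-1}T(h^2)T(h)^{-1}\approx I$. Uniformly over designs, we therefore have $H_s\approx H$ and $\dot H_s\approx\kappa I$. Also $H_s\ge b(\min q)I$.

Let $\mathbf F=F_1\oplus\dots\oplus F_b$, $L=1_b\otimes I_t$ and $B=(LL^\top-I)\mathbf F$. The $(i,j)$ block of $B$ is $F_j$ if $i\ne j$, and zero if $i=j$. By the matrix determinant lemma,
$$
\det(I-B)=\det(I+\mathbf F)\det\{I-L^\top\mathbf F(I+\mathbf F)^{-1}L\}
=\det(I+F)^b\det\{g(u)H_u\}.
$$
For $b=2$, the matrices $B$ and $-B$ are similar. So for an allowed $\varepsilon$ and $u$ near $s$,
$$
t^{-1}\log\det H_u=\Psi_t(u)+t^{-1}\log\det(I-\varepsilon B). \tag{12}
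$$
Here $\Psi_t(u)=(b-1)\log g(u)-bt^{-1}\log\det T(h)$ does not depend on the design. Section 2.3 gives $\Psi_t(s)\to\Psi(s)$ and $\Psi_t'(s)\to\Psi'(s)=\kappa g$.

*Sufficiency.* Assume (4) and set $u=s$. If $\varepsilon=1$, then $F$ is symmetric with nonnegative entries, so its norm is its largest eigenvalue. Since $F=T(\psi)$, (8) gives $\|F\|<1/(b-1)$. If $b=2$, (8) gives this bound whatever the signs. In both cases $\|B\|<1$ and $\varepsilon B$ has nonnegative entries. Hence
$$
\log\det(I-\varepsilon B)=-\sum_{k\ge1}\frac{\operatorname{tr}(\varepsilon B)^k}k\le0 . \tag{13}
$$
By (2) and (12), $D(\xi)\ge D_0-o(1)$ uniformly in $\xi$. With Theorem 1, this proves (i).

Under (5), the derivative of $\log\det(I-\varepsilon B)$ at $s$ is
$$-\sum_{k\ge0}\operatorname{tr}\{(\varepsilon B)^k\varepsilon\dot B\}\ge0 .$$
Differentiating (12) gives $t^{-1}\operatorname{tr}(H_s^{-1}\dot H_s)\ge\Psi_t'(s)$. Thus $\kappa A(\xi)\ge\kappa g-o(1)$ uniformly in $\xi$, which proves (ii).

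For (iii), $D(\xi)\to D_0$ forces each term of (13) to be $o(t)$. For a cyclic word $w$ of length $k$,
$$
\operatorname{tr}(\varepsilon B)^k\ge|r(w)|\,\big(\#\{v:vw=v\}-o(t)\big),
$$
where the error accounts for paths that wrap around a block. So $w$ fixes $o(t)$ treatments. Every nonempty word is conjugate to a cyclic word or to a single letter, and a single letter eventually fixes nothing. Hence the sequence is tree-like. The converse follows from Theorem 1 and (i). ∎

### Proof of Theorem 4

For positive semidefinite $P$ and $P'$,
$$
\frac{\det(I+P+P')}{\det(I+P')}=\det\{I+P^{1/2}(I+P')^{-1}P^{1/2}\}\le\det(I+P).
$$
Hence every design satisfies $\det(H/s)\le\det(I+H/s)\le\det\{I+C(q)/s\}^b$. By (3),
$$
t^{-1}\log\det H\le b\int\log(q+s)-(b-1)\log s+o(1)
=\Psi(s)-(b-1)\log(1-1/b)+o(1).
$$
This proves the lower bound on D-efficiency.

For sharpness, let $q$ depend only on the first frequency, which we now call $\omega$. Label the treatments by $\mathbb Z_m\times\mathbb Z_n$. For odd $m$, give plot $(k,l)$ of block $j$ the treatment $(2^{j-1}k,l)$. Then $H=C(\tilde q)$, where
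$$\tilde q(\omega)=\sum_{j=0}^{b-1}q(2^j\omega).$$
So $D(\xi)\to\exp(-\int\log\tilde q)$ and $A(\xi)\to\int1/\tilde q$. For even $m$, append a row of new treatments to the design for $m-1$. Interlacing applied to $\sum X_j^\top T(q)X_j$ shows that the limits are the same.

We choose $q$ by the Kakutani–Rokhlin tower construction. Let $\nu(\omega)$ be the least $k\ge0$ for which $2^k\omega\in(-\delta,\delta)$ modulo $2\pi$. It is finite almost everywhere, because doubling is ergodic. Let $S$ be the symmetric set on which $b$ divides $\nu$.

When $\nu(\omega)\ge b$, exactly one of $\omega,2\omega,\dots,2^{b-1}\omega$ lies in $S$. Doubling preserves measure, so the exceptional set has measure at most $b\delta$, and the measure of $S$ tends to $1/b$ as $\delta\to0$.

Take a continuous even $\chi$ with $0\le\chi\le1$ and $\int|\chi-\mathbf 1_S|<\delta$. Set $q=\eta+\chi$ with $\eta>0$. Rescaling $f$ to have unit variance does not affect efficiencies.

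Let $\delta\to0$ with $\eta$ fixed. Both limiting criteria of our design tend to $1/(1+b\eta)$. The distribution of $q$ tends to the one with mass $1/b$ at $1+\eta$ and the remaining mass at $\eta$. For that distribution, (3) and Theorem 1 read
$$
\frac s{1+\eta+s}=\frac{(b-1)\eta}{\eta+s},\qquad A_0=\frac{b-1}{bs},
$$
$$
D_0^{-1}=\Big(1-\frac1b\Big)^{b-1}(1+\eta+s)\Big(1+\frac\eta s\Big)^{b-1}.
$$
As $\eta\to0$ we have $s\sim\sqrt{(b-1)\eta}$. Thus $A_0\to\infty$ and $D_0^{-1}\to(1-1/b)^{b-1}$, while the criteria of our design tend to 1. ∎

### Proof of Theorem 5

(i) Expand $1/(q+u)$ as a geometric series, and split each path from 0 to $x$ at its first visit to $x$. This expresses $r_u(x)$ as a sum over paths that first reach $x$ at their last step. A path with steps $x_1,\dots,x_l$ has weight $\prod_i\{k(x_i)/(c+u)\}$. So $r_u(x)$ is nonnegative and nonincreasing in $u$, and (5) holds.

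In (ii) and (iii), $f$ is analytic and attains its maximum at $\omega=0$. Hence $\sum_{x\ne0}r(x)=\psi(0)>0$. By Theorem 3, it remains to exclude $r\ge0$.

(ii) Here $q=q_1(\omega_1)q_2(\omega_2)$, with $q_1=(1+\lambda_1^2-2\lambda_1\cos\omega_1)/(1-\lambda_1^2)$ and $q_2(\pi)>q_2(0)$. Integration over $\omega_1$ gives
$$
\sum_lr(k,l)e^{il\omega_2}=c(\omega_2)\,\theta(\omega_2)^{|k|},
$$
where $c(\omega_2)>0$ and $\theta\in(0,1)$ solves
$$
\theta+\frac1\theta=\lambda_1+\frac1{\lambda_1}+\frac{s(1-\lambda_1^2)}{\lambda_1q_2(\omega_2)} .
$$
Thus $\theta(\pi)>\theta(0)$. For large $k$ we get $\sum_l(-1)^lr(k,l)>\sum_lr(k,l)$, so some $r(k,l)$ is negative.

(iii) We have
$$
\frac1{q+u}=\frac1u\Big(1-\frac1{1+uf}\Big). \tag{14}
$$
If $r\ge0$, then $1/(1+sf)$ has the form in (i), with some step weights $k(x)\geq0$. By the geometric series, $1+sf$ has a positive coefficient exactly at the sums of steps of positive weight. Some such step must change the row. All its multiples then have positive coefficients, which contradicts the finite range.

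(iv) By (14), $r_u(k)=-c(u)\theta(u)^{|k|}$ for $k\ne0$. Here $c(u)>0$, and $\theta\in(0,1)$ solves $\theta+1/\theta=(1+u)/(u|\rho|)$. So the inequalities in (4) hold only with $\varepsilon=-1$. Since $\theta'(s)>0$, we have $-\dot r(k)>0$ for large $k$, and (5) fails. ∎

### Proof of Theorem 6

*Step 1: reduction to a graph inequality.* Close each block into a cycle, and let $W$ be the adjacency matrix of the union of the two cycles. This multigraph is 4-regular, and at least four edges leave every nonempty proper set of vertices. For the NN process,
$$
\det H=\frac{\det(Q_1^{-1}+Q_2^{-1})}{\det C(f)^2}=\frac{\rho^t\det(aI+W)}{\det C(f)^2},\qquad a=2/\rho\ge10 .
$$
For the AR(1) process, $H$ is a constant multiple of $aI+W$, with $a=2(1+\lambda^2)/|\lambda|>10$.

Call four mutually adjacent vertices a *clique*. A *link* is a vertex outside a clique that is adjacent to two of its vertices. The *chain* is the infinite graph with successive layers of sizes $\dots,1,2,2,1,2,2,\dots$, in which distinct vertices are adjacent when their layers are equal or consecutive. It consists of alternating links and cliques. The same graph arises in the study of small spectral gaps (Abdi, Ghorbani and Imrich, 2021). The graph of $\xi_5$ differs from a piece of the chain in $O(1)$ edges.

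Put $K=(aI+W)^{-1}$, and let $\bar K(a)$ be the mean of its diagonal over one period of the chain. We shall prove that, uniformly over designs,
$$
t^{-1}\operatorname{tr}K\ge\bar K(a)-O(1/t)\qquad\text{for each }a\ge10. \tag{15}
$$
The design $\xi_5$ attains this bound in the limit. Moreover,
$$
t^{-1}\log\det(aI+W)=\log a-\int_a^\infty\{t^{-1}\operatorname{tr}(zI+W)^{-1}-z^{-1}\}\,dz,
$$
and the integrand is uniformly $O(z^{-2})$. So (15) gives all the optimality claims.

For the value, apply the Fourier transform along the chain. The determinant of $aI+W$ per period is $(a-1)^2(p+8\cos\omega)$, whose geometric mean is $(a-1)^2(p+\sqrt{p^2-64})/2$. Also $\det C(f)^{1/t}\to(1+\sqrt{1-4\rho^2})/2$. These give the stated limit.

*Step 2: scores.* Let $t\ge7$, $y=a+4\ge14$ and $c_k=W^k(v,v)$. Give vertex $v$ the score
$$
E(v)=y\{a^4K(v,v)-a^3-4a\}=ay(c_2-4)-yc_3+y(W^4K)(v,v).
$$
For $|x|\le4$ we have $1\le y/(a+x)\le1+(4-x)/6$. Therefore
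$$
0\le E(v)-\{ay(c_2-4)-yc_3+c_4\}\le(4c_4-c_5)/6. \tag{16}
$$
In the chain, $(c_2,c_3,c_4,c_5)$ is $(4,4,36,84)$ at a link and $(4,8,40,124)$ in a clique. The corresponding scores $E_l$, $E_c$ and their mean $\bar E=(E_l+4E_c)/5$ satisfy
$$E_l\le46-4y,\qquad E_c\le46-8y,\qquad\bar E\le46-7.2y .$$
It suffices to show that the mean score of a design is at least $\bar E$.

Call a vertex *doubled* if it meets a double edge, and *ordinary* otherwise. Apply the four-edge condition to a doubled vertex together with its neighbours. At most two edges join those neighbours, and none does if there are only two neighbours. So $c_2\ge6$, $c_3\le8$ and $E(v)\ge12y$. Let each doubled vertex pass a score of $2y$ to each of its at most three neighbours. Its own score stays positive.

For an ordinary vertex, let $\tau$ be the number of edges among its neighbours. The four-edge condition gives $\tau\le4$. We have $c_2=4$, $c_3=2\tau$ and
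$$
c_4=28+\sum_{v'\ne v}W^2(v,v')\{W^2(v,v')-1\}. \tag{17}
$$
The values $W^2(v,v')$ at the four neighbours sum to $2\tau$. So $c_4\ge32$ if $\tau=3$, and $c_4\ge36$ if $\tau=4$.

*Step 3: segments.* If exactly four edges leave a set of at most five vertices, no outside vertex receives three of them. Otherwise, adding that vertex would violate the four-edge condition.

Each vertex of a clique has exactly one edge leaving the clique. It follows that distinct cliques are disjoint and that no link lies in a clique. Each clique has at most two links, and each link serves at most two cliques. So cliques and links form alternating paths or cycles. A maximal one that contains a link is a *segment*.

If a segment contains every vertex, the graph differs from a piece of the chain in $O(1)$ edges, and (15) follows. Otherwise the four-edge condition makes every segment an induced copy of a piece of the chain. Each of its two ends is either a link or an *open pair* of clique vertices.

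*Step 4: vertices outside segments.* A doubled vertex has positive score, which exceeds $\bar E$. By (16), an ordinary vertex has score at least

- $28-4y$ if $\tau\le2$;
- $32-6y$ if $\tau=3$;
- $36-6y$, after the transfers, if $\tau=4$ and it has a doubled neighbour.

Each of these exceeds $46-7.2y$.

There remain ordinary vertices with $\tau=4$ and no doubled neighbour. Such a vertex lies in no clique, since the vertices of a clique without links have $\tau=3$. Its neighbours therefore form a 4-cycle, and it is the hub of a wheel with four outgoing edges.

The outside neighbour of a rim vertex is adjacent to at most one other rim vertex. Hence a rim vertex has $\tau\le3$, lies in no clique, is not a link, and belongs to no other such wheel. It shares two neighbours with the hub and at least three with the opposite rim vertex, so $c_4\ge36$ by (17). The total score of the wheel is thus at least $180-32y>5\bar E$.

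*Step 5: the interior of a segment.* Let $S$ be a segment, and let $K_S$ be the inverse of the principal submatrix of $aI+W$ on $S$. Then $K(v,v)\ge K_S(v,v)$ for $v\in S$. We compare $K_S$ with the inverse $K_\infty$ for the chain.

Embed $S$ in the chain. Let $e_1,e_2$ be the unit-norm indicators of its end layers, and $h_1,h_2$ those of the adjacent outside layers. The coupling between $S$ and its complement is $\sqrt2(e_1h_1^\top+e_2h_2^\top)$. In the chain,
$$K_\infty\le\frac{aI-W}{a^2-16},\qquad h_1^\top Wh_2=0,\qquad h_i^\top Wh_i\ge0 .$$
The block inverse formula therefore gives
$$
K_\infty(v,v)-K_S(v,v)\le\frac{2a}{a^2-16}\big\{(K_Se_1)(v)^2+(K_Se_2)(v)^2\big\}. \tag{18}
$$

On the unit-norm layer indicators, $aI+W$ is tridiagonal. Its diagonal is $a$ at a link and $a+1$ at a pair. Its off-diagonal entries $\gamma_i$ are 2 between pairs and $\sqrt2$ otherwise. Number the layers of $S$ starting from $e_1$, and eliminate from the far end. By induction, the pivots $d_i$ are at least $a-1/5$ at links and $a+1/2$ at pairs.

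The layer coordinates $\zeta_i$ of $K_Se_1$ satisfy $\zeta_1=1/d_1$ and $|\zeta_{i+1}/\zeta_i|=\gamma_i/d_{i+1}\le2/9.8$. Hence
$$\sum_{i\ge2}\zeta_i^2\le\frac{1.05\,\gamma_1^2}{(d_1d_2)^2},$$
and likewise at the other end. Sum (18) over the vertices not in the end layers, and multiply by $a^4y$. The total score of these interior vertices falls short of its value in the chain by at most
$$
\frac{4.2a}{a-4}\le7\ \text{ per link end},\qquad
\frac{8.4a^2}{(a-4)(a+2)}<12\ \text{ per open end}. \tag{19}
$$

*Step 6: the ends of a segment.* Suppose $S$ has $k$ cliques and $j$ link ends. Its interior has $k-1$ links and $4k-4+2j$ clique vertices. Since $4(E_c-\bar E)=-(E_l-\bar E)$, the sum of $E-\bar E$ over these vertices in the chain is $-j(E_l-\bar E)/2$. We charge $(E_l-\bar E)/2$ to each link end.

An ordinary link end has $c_4\ge32$ by (17). Either $\tau\le2$, or $\tau=3$ and it has a doubled neighbour. So after the transfers, every link end has score at least $32-4y$. Its excess over $\bar E$, after the charge, is at least
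$$32-4y-(E_l+\bar E)/2\ge1.6y-14\ge8.4 .$$

Each vertex of an open pair has $\tau=3$. It shares at least two neighbours with each other vertex of its clique and with the link of that clique, so $c_4\ge36$. The excess of the pair is at least
$$2(36-6y-\bar E)\ge2.4y-20\ge13.6 .$$

These excesses cover the losses in (19). Thus every segment has mean score at least $\bar E$. Together with Step 4, this proves (15). ∎
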